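# A short convergence proof for a projection algorithm for convex quadratic semidefinite programming with nonnegative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Bai, Liu and Deng proposed a relaxed projection algorithm for convex quadratic semidefinite programming with nonnegative constraints. Under their hypotheses (strict feasibility, a surjective constraint operator, and their ranges for the penalty parameter $\sigma$ and the relaxation factor $\rho$), we give a short proof that the iterates converge and that the squared fixed-point residual is $o(1/(k+1))$. The proof uses one orthogonality relation and one norm in which the relaxed iteration is nonexpansive. For $\rho\le1$ this norm is the Frobenius norm. The original theorem needs two corrections. Its monotonicity assertions can fail in the Frobenius norm for every admissible $\rho>1$, and we prove them in the new norm. Its rate constant is positive on only part of the parameter range. We prove that constant on this part and give a valid one on the whole range.

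**Keywords** Quadratic semidefinite programming · Nonnegative constraints · Projection · Relaxation · Convergence analysis

**Mathematics Subject Classification (2000)** 90C25 · 90C22 · 65K05 · 47H10

## 1 Introduction

The subject of this paper is the convex quadratic semidefinite program

$$\min\ \tfrac12\langle X,\varphi(X)\rangle+\langle C,X\rangle\quad \text{s.t.}\quad \mathcal A(X)=b,\quad X\in\mathcal S^n_+,\quad X\in\mathcal N^n. \tag{1}$$

Here $\mathcal S^n_+$ and $\mathcal N^n$ are the cones of positive semidefinite and of entrywise nonnegative matrices in the space $\mathcal S^n$ of symmetric matrices. The map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, and $\varphi$ is a self-adjoint positive semidefinite operator with largest eigenvalue $\lambda$. The Karush–Kuhn–Tucker (KKT) conditions are

$$\left.\begin{array}{c}\mathcal A(X)=b,\qquad \mathcal A^*(y)+Z+S=\varphi(X)+C,\\ X,Z\in\mathcal S^n_+,\qquad X,S\in\mathcal N^n,\qquad \langle X,Z\rangle=\langle X,S\rangle=0.\end{array}\right\}\tag{2}$$

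Chang, Bai, Liu and Deng [1] solve (2) by an iteration $w^{k+1}=(1-\rho)w^k+\rho Tw^k$, where $T=\mathcal P\circ v$ is recalled in Section 3. The parameters satisfy

$$\sigma>0,\qquad \sigma\lambda<2,\qquad 0<\rho<\frac1\alpha,\qquad\text{where}\quad\alpha:=\frac{2}{4-\sigma\lambda}\in\left[\tfrac12,1\right).\tag{3}$$

Write $r^k=Tw^k-w^k$ and let $w^*$ be a fixed point of $T$. Under Assumptions 1 and 2 below, their main result [1, Theorem 4] makes four assertions in the Frobenius norm:

- (i) $\|w^k-w^*\|$ is nonincreasing;
- (ii) $\|r^k\|$ is nonincreasing and tends to $0$;
- (iii) $w^k$ converges to a fixed point;
- (iv) $\|r^k\|^2=o(1/(k+1))$, and

$$\|r^k\|^2\le\frac{\alpha^2}{\rho(\alpha-\rho)}\,\frac{\|w^0-w^*\|^2}{k+1}.\tag{4}$$

This statement is not true as printed. The constant in (4) is undefined or negative for $\rho\ge\alpha$, which includes $\rho=1$. Moreover, (i) and the monotonicity in (ii) can fail for every admissible $\rho>1$. We prove all the remaining assertions and replace the false ones.

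Fixed-point arguments for methods of this type were given by Wen, Goldfarb and Yin [2] and by Chang, Liu and Li [3]. Chang, Chen and Liu [4] identified the method of [3] with the three-operator splitting of Davis and Yin [5]. They obtained convergence, without a rate, for a different relaxation. The proof in [1] also passes through that splitting, and it then imports the averagedness theorem of [5] and the rates of [6]. Aragón-Artacho and Torregrosa-Belén [7] analysed the splitting directly. Bredies, Chenchene, Lorenz and Naldi [8] analysed relaxed proximal iterations in a seminorm, and then recovered convergence of the full sequence by a second argument.

We use three ideas from these works. The second part of Lemma 2 is the calculation of [7, Lemma 3.2 and (13)–(14)], specialized to an affine constraint and a quadratic objective. Controlling the full residual by a seminorm through a geometric recursion comes from the proof of [8, Theorem 2.9]. Obtaining a little-$o$ rate from a monotone summable sequence comes from [6].

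Our contributions, under Assumptions 1 and 2 and condition (3), are the following.

- (1). We exhibit a norm $\|\cdot\|_\rho$, equal to the Frobenius norm for $\rho\le1$, in which the iteration itself is nonexpansive. Assertions (i) and (ii) in this norm, assertion (iii), and the rate with an explicit constant then follow together (Theorem 1). No auxiliary splitting scheme, change of variables or theorem on averaged operators is needed.
- (2). We prove (4) exactly as printed for $0<\rho<\alpha$, that is, whenever its constant is positive (Theorem 2). Theorem 1 does not depend on this.
- (3). We show by a scalar example that the change of norm for $\rho>1$ cannot be omitted.

We have not found the norm, Theorem 2 or the example in earlier work. No result of [1] is used in the proofs.

Section 2 collects the standard facts we need, and Section 3 puts the algorithm in compact form. Section 4 contains the convergence analysis, Section 5 the example, and Section 6 the conclusion.

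## 2 Preliminaries

Products of matrix spaces carry the trace inner product, and $\|\cdot\|$ is the induced Frobenius norm. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. For $t\in[0,1]$ we use the identity

$$\|(1-t)a+ta'\|^2=(1-t)\|a\|^2+t\|a'\|^2-t(1-t)\|a-a'\|^2.\tag{5}$$

Let $\Omega=\mathcal S^n\times\mathcal S^n$ and $\mathcal K=\mathcal S^n_+\times\mathcal N^n$, and for $V\in\Omega$ put $\mathcal P(V)=(\Pi_{\mathcal K}(V),\Pi_{\mathcal K}(V)-V)$. The cone $\mathcal K$ is self-dual, so Moreau's decomposition [9] reads

$$(z,x)=\mathcal P(V)\iff z-x=V,\quad z,x\in\mathcal K,\quad\langle z,x\rangle=0.\tag{6}$$

The hypotheses are those of [1].

**Assumption 1** *Problem (1) has a positive definite feasible point. Moreover, $\mathcal A^*(y)+Z+S=\varphi(W)+C$ for some $W\in\mathcal S^n$, $y\in\mathbb R^m$, $S\in\mathcal N^n$ and positive definite $Z$.*

**Assumption 2** *$\mathcal A$ maps onto $\mathbb R^m$.*

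Assumption 1 serves only to make (2) solvable, which is standard. Its second part bounds the objective below by $\langle Z,X\rangle+\text{const}$ on the feasible set, so a minimizer exists. Its first part gives multipliers by the subdifferential sum rule. That rule holds when the domains of the polyhedral summands and the relative interiors of the other domains have a common point [10, Theorem 23.8].

## 3 Projection Method

Collect the variables of [1] as $z=(Z,U)$, $x=(x_1,x_2)=\frac1\sigma(X_1,X_2)$ and $w=(z,x)\in\Omega\times\Omega$. This only reorders the blocks. Define

$$\mathcal Hx=(x_1-x_2,\ \mathcal A(x_1)),\qquad \mathcal Bx=(\sigma\varphi(x_1),0),\qquad\widetilde b=(0,b),\qquad\widetilde C=(C,0).$$

Then $\mathcal H^*(S,y)=(S+\mathcal A^*(y),-S)$, and $\mathcal H\mathcal H^*$ is invertible by Assumption 2.

**Algorithm 1** (the projection method of [1]) Take $\sigma,\rho$ as in (3) and any $w^0\in\Omega\times\Omega$. For $k=0,1,\dots$:

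Step 1. $(S^{k+1},y^{k+1})=(\mathcal H\mathcal H^*)^{-1}\big(\widetilde b/\sigma-\mathcal H(z^k+x^k-\mathcal Bx^k-\widetilde C)\big)$.

Step 2. $\widetilde w^k=\mathcal P\big(\mathcal Bx^k+\widetilde C-x^k-\mathcal H^*(S^{k+1},y^{k+1})\big)$.

Step 3. $w^{k+1}=(1-\rho)w^k+\rho\widetilde w^k$.

Written block by block, Steps 1 and 2 are formulas (38) and (43) of [1].

Let $\mathcal E=\{x:\mathcal Hx=\widetilde b/\sigma\}$, so that $\Pi_{\mathcal E}(g)=g+\mathcal H^*(\mathcal H\mathcal H^*)^{-1}(\widetilde b/\sigma-\mathcal Hg)$. The two steps then combine to $\widetilde w^k=Tw^k$, where

$$T=\mathcal P\circ v,\qquad v(z,x)=z-\Pi_{\mathcal E}(z+x-\mathcal Bx-\widetilde C).$$

The map $v$ is affine. If $\mathcal Q$ is the orthogonal projector onto $\ker\mathcal H$, its linear part is

$$D(z,x)=z-\mathcal Q(z+x-\mathcal Bx)=(\mathcal I-\mathcal Q)z-\mathcal Q(\mathcal I-\mathcal B)x.\tag{7}$$

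The last two terms are orthogonal, and $0\preceq\mathcal B\preceq\sigma\lambda\mathcal I\preceq2\mathcal I$. Hence

$$\|Dw\|\le\|w\|.\tag{8}$$

**Lemma 1** *The fixed points of $T$ are the points $z=(Z,S)$, $x=\frac1\sigma(X,X)$ such that $(X,y,Z,S)$ solves (2) for some $y$. In particular, $\operatorname{Fix}T\neq\emptyset$ under Assumptions 1 and 2.*

*Proof.* By (6), $Tw=w$ if and only if $z,x\in\mathcal K$, $\langle z,x\rangle=0$ and $x=\Pi_{\mathcal E}(z+x-\mathcal Bx-\widetilde C)$. The last equation means that $x\in\mathcal E$ and $z-\mathcal Bx-\widetilde C=-\mathcal H^*(S,y)$ for some $(S,y)$. Read block by block, these conditions are $X_1=X_2=X$, $U=S$ and (2). □

## 4 Convergence Analysis

### 4.1 Convergence and Rate

For two points $w,w'$, denote their difference, the difference of their images, and their difference after one iteration by

$$d=w-w',\qquad e=Tw-Tw',\qquad d_+=(1-\rho)d+\rho e.$$

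Put $\kappa=\rho(1/\alpha-\rho)>0$.

**Lemma 2** *Under (3), for all $w,w'$,*

$$\|e\|\le\|Dd\|,\tag{9}$$

$$\|Dd_+\|^2\le\|Dd\|^2-\kappa\|D(d-e)\|^2.\tag{10}$$

*Proof.* Write $Tw=(\tilde z,\tilde x)$, $Tw'=(\tilde z',\tilde x')$ and $e=(p,q)$. By (6),

$$p-q=v(w)-v(w')=Dd,\qquad\langle p,q\rangle=-\langle\tilde z,\tilde x'\rangle-\langle\tilde z',\tilde x\rangle\le0.$$

Thus $\|e\|^2=\|p-q\|^2+2\langle p,q\rangle\le\|Dd\|^2$, which is (9).

Let $R=D(d-e)$. By (7), $q+R=\mathcal Q(p+q-\mathcal Bq)$. An orthogonal projection is orthogonal to its remainder, so

$$0=\langle q+R,\ p-\mathcal Bq-R\rangle=\langle p,q\rangle+\langle R,Dd\rangle-\|R\|^2-\langle\mathcal Bq,q+R\rangle.$$

Completing the square gives $\langle\mathcal Bq,q+R\rangle\ge-\frac14\langle\mathcal BR,R\rangle\ge-\frac{\sigma\lambda}4\|R\|^2$. Therefore

$$\langle R,Dd\rangle\ge\Big(1-\frac{\sigma\lambda}4\Big)\|R\|^2=\frac1{2\alpha}\|R\|^2.$$

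Expanding $\|Dd_+\|^2=\|Dd-\rho R\|^2$ now gives (10). □

Set $\theta=|1-\rho|<1$ and $\gamma=(1-\theta)/\rho=\min\{1,(2-\rho)/\rho\}$, and define the norm

$$\|w\|_\rho=\max\{\|Dw\|,\ \gamma\|w\|\}.$$

By (8), $\gamma\|w\|\le\|w\|_\rho\le\|w\|$. In particular, $\|\cdot\|_\rho=\|\cdot\|$ when $\rho\le1$.

**Lemma 3** *Under (3), for all $w,w'$,*

$$\|d_+\|_\rho\le\theta\|d\|_\rho+(1-\theta)\|Dd\|\le\|d\|_\rho.\tag{11}$$

*Proof.* The middle expression lies between $\|Dd\|$ and $\|d\|_\rho$, so by (10) it bounds $\|Dd_+\|$. It also bounds $\gamma\|d_+\|$, because $\gamma\|d_+\|\le\theta\gamma\|d\|+(1-\theta)\|e\|$ and (9) holds. □

**Theorem 1** *Let Assumptions 1 and 2 and condition (3) hold, and let $\{w^k\}$ be generated by Algorithm 1. Let $w^*\in\operatorname{Fix}T$ be arbitrary, and put $r^k=Tw^k-w^k$ and $\delta=\|w^0-w^*\|$. Then:*

*(i). $\|w^k-w^*\|_\rho$ is nonincreasing.*

*(ii). $\|r^k\|_\rho$ is nonincreasing and tends to $0$.*

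*(iii). $w^k$ converges to a point of $\operatorname{Fix}T$.*

*(iv). $\|r^k\|^2=o(1/(k+1))$, and for all $k\ge0$,*

$$\|r^k\|^2\le\frac1{\gamma^2}\Big(\frac4{1-\theta}+\frac1\kappa\Big)\frac{\delta^2}{k+1},\qquad\|Dr^k\|^2\le\frac{\delta^2}{\kappa(k+1)}.$$

*For $\rho\le1$, the norm in (i) and (ii) is the Frobenius norm.*

*Proof.* Apply Lemmas 2 and 3 to the pair $(w^k,w^*)$, for which $e-d=r^k$. Then (11) is (i), and (10) reads

$$\|D(w^{k+1}-w^*)\|^2\le\|D(w^k-w^*)\|^2-\kappa\|Dr^k\|^2.\tag{12}$$

With (8), this gives $\sum_k\|Dr^k\|^2\le\delta^2/\kappa$.

Next apply them to $(w^{k+1},w^k)$, for which $d=\rho r^k$ and $d_+=\rho r^{k+1}$. It follows that $\|Dr^k\|$ and $\|r^k\|_\rho$ are nonincreasing. By convexity of the square, (11) also gives

$$\|r^{k+1}\|_\rho^2\le\theta\|r^k\|_\rho^2+(1-\theta)\|Dr^k\|^2.$$

By (8) and (9), $\|r^0\|_\rho\le\|Tw^0-w^*\|+\delta\le2\delta$. Summing the recursion over a finite range and passing to the limit, we obtain

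$$\sum_{k\ge0}\|r^k\|_\rho^2\le\frac{\|r^0\|_\rho^2}{1-\theta}+\sum_{k\ge0}\|Dr^k\|^2\le\Big(\frac4{1-\theta}+\frac1\kappa\Big)\delta^2.$$

A nonincreasing summable sequence $a_k\ge0$ satisfies $(k+1)a_k\le\sum_ja_j$ and $(k+1)a_k\le2\sum_{j\ge\lfloor k/2\rfloor}a_j\to0$. Taking $a_k=\|r^k\|_\rho^2$ and $a_k=\|Dr^k\|^2$ proves (ii) and (iv).

By (i), $\{w^k\}$ has a cluster point $\bar w$. Since $T$ is continuous and $r^k\to0$, this point is fixed. Applying (i) with $w^*=\bar w$ proves (iii). □

By Lemma 1, the limit yields a solution of (2).

### 4.2 The Constant in (4)

Since the constant in (4) is positive exactly when $\rho<\alpha$, it remains to prove (4) in that range. We need one scalar inequality, which is verified in Appendix 1.

**Lemma 4** *If $0<\rho\le\frac12$ and $\mu=1-\rho$, then for all $k\ge0$,*

$$G_k:=4\rho\mu^{2k+1}+\rho\sum_{j=1}^k\frac{(\mu^{k-j}-\mu^k)^2}{j}\le\frac1{k+1}.$$

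**Theorem 2** *In the setting of Theorem 1, suppose also that $\rho<\alpha$. Then (4) holds for all $k\ge0$.*

*Proof.* Put $\mu=1-\rho$, $s=\rho/\alpha$ and $\tau=s(1-s)$. The claim is $\tau(k+1)\|r^k\|^2\le\delta^2$. Note that $\rho<s<1$, $s\le2\rho$ and $\tau\le s-\rho^2=\kappa$.

If $\rho\ge\frac12$, then $\tau\le\rho\mu$, and the classical Krasnosel'skiĭ–Mann estimate suffices. Indeed, (5), (8) and (9) give $\|w^{j+1}-w^*\|^2\le\|w^j-w^*\|^2-\rho\mu\|r^j\|^2$. Sum over $j\le k$ and use Theorem 1(ii).

Now let $\rho<\frac12$, and put $\beta_j=\|Dr^j\|^2$. By (8), $|w|^2:=\|w\|^2-\|Dw\|^2$ defines a seminorm, and (9) becomes

$$|e|^2\le\|Dd\|^2-\|De\|^2.\tag{13}$$

For the pair $(w^j,w^{j-1})$ we have $d=\rho r^{j-1}$ and $e=\Delta_j:=\widetilde w^j-\widetilde w^{j-1}=r^j-\mu r^{j-1}$. Since $2\langle Dr^j,Dr^{j-1}\rangle\le\beta_j+\beta_{j-1}$, (13) gives

$$|\Delta_j|^2\le\rho^2\beta_{j-1}-\|Dr^j-\mu Dr^{j-1}\|^2\le\rho(\beta_{j-1}-\beta_j).\tag{14}$$

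For the pair $(w^k,w^*)$, (13) and (5) give

$$\|D(w^k-w^*)\|^2-(1-s)|\widetilde w^k-w^*|^2\ge s\|Dd\|^2+(1-s)\|De\|^2\ge\tau\beta_k.\tag{15}$$

Sum (12) over the indices below $k$, using $\kappa\ge\tau$ and $\sum_{j<k}\beta_j=k\beta_k+\sum_{j=1}^kj(\beta_{j-1}-\beta_j)$. Inserting (14) and (15), we get

$$\delta^2\ge\tau(k+1)\beta_k+\Theta,\qquad\Theta:=|w^0-w^*|^2+(1-s)|\widetilde w^k-w^*|^2+\frac\tau\rho\sum_{j=1}^kj|\Delta_j|^2.\tag{16}$$

On the other hand, solving the recursion $r^j=\mu r^{j-1}+\Delta_j$ yields

$$r^k=-\mu^k(w^0-w^*)+\mu^k(\widetilde w^k-w^*)+\sum_{j=1}^k(\mu^{k-j}-\mu^k)\Delta_j.$$

Apply the triangle inequality, and then the Cauchy–Schwarz inequality with the weights in $\Theta$:

$$\tau|r^k|^2\le\Big(s(2-s)\mu^{2k}+\rho\sum_{j=1}^k\frac{(\mu^{k-j}-\mu^k)^2}j\Big)\Theta\le G_k\Theta\le\frac\Theta{k+1}.$$

Here $s(2-s)\le4\rho\mu$ because $s\le2\rho\le1$, and the last step is Lemma 4. Since $\|r^k\|^2=\beta_k+|r^k|^2$, the claim follows from (16). □

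## 5 A Counterexample

Take $n=m=1$, $\mathcal A(X)=X$, $b=\sigma$, $C=0$ and $\varphi(X)=\lambda X$, with any $\sigma,\lambda,\rho$ satisfying (3). Both assumptions hold, with $X=\sigma$ and $(W,y,Z,S)=(0,-1,1,0)$.

Let $\mathbf 1=(1,1)$. Then $\mathcal E=\{\mathbf 1\}$ and $v(z,x)=z-\mathbf 1$. Thus $T(z,x)=(0,\mathbf 1-z)$ whenever $z\le\mathbf 1$, and $w^*=(0,\mathbf 1)$ is a fixed point.

Abbreviate the vector $(a\mathbf 1,a'\mathbf 1)$ by $[a,a']$. Start from $w^0=w^*+[1,\xi]$, which has $z^0\in\mathcal K$ as [1] requires. With $\mu=1-\rho$, all iterates satisfy $z^k=\mu^k\mathbf 1\le\mathbf 1$. Hence both $w^k-w^*$ and $r^k$ evolve by the linear map

$$[a,a']\mapsto[\mu a,\ \mu a'-\rho a],$$

and $r^0=[-1,-1-\xi]$. This map multiplies the squared norm of $[a,0]$ by $\mu^2+\rho^2$, which exceeds $1$ for every $\rho>1$. So for $\rho>1$:

- If $\xi=\rho/\mu$, then $w^1-w^*=[\mu,0]$, and $\|w^2-w^*\|>\|w^1-w^*\|$.
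- If $\xi=-1$, then $r^0=[-1,0]$, and $\|r^1\|>\|r^0\|$.

Both monotonicity assertions of [1, Theorem 4] therefore fail in the Frobenius norm for every admissible $\rho>1$.

**Remark 1** If $T$ were $\alpha$-averaged, as [1, Theorem 3] claims, then $(1-\rho)\mathcal I+\rho T$ would be nonexpansive for all $\rho<1/\alpha$. The example rules this out. The argument in [1] transfers averagedness from $v\circ\mathcal P$ to $\mathcal P\circ v$ by conjugation with $\mathcal P$. But $\mathcal P$ is nonlinear, and its range contains only complementary pairs.

**Remark 2** The natural repair of (4) would be the usual constant for an $\alpha$-averaged map, $1/\kappa=\alpha/(\rho(1-\alpha\rho))$. By Theorem 1(iv), it is valid for $\|Dr^k\|^2$. It is not valid in general for $\|r^k\|^2$. With $\rho=1$ and $\xi=1$, the example has $\|r^0\|^2=\frac52\delta^2$, whereas $1/\kappa<\frac52$ for $\alpha<\frac57$.

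## 6 Conclusion

Under the hypotheses of [1], convergence of the projection method and its $o(1/(k+1))$ rate follow from Lemmas 2 and 3, applied to two pairs of points. The monotonicity assertions of [1, Theorem 4] hold as printed for $\rho\le1$, and its rate constant holds as printed for $\rho<\alpha$. Outside these ranges they are false or undefined, and Theorem 1 supplies replacements that are valid for all parameters in (3).

## Appendix 1 Proof of Lemma 4

We use induction on $k$, starting from $G_0=4\rho\mu\le1$. Let $k\ge1$ and $t=kρ$.

If $t\ge2$, then $\rho\mu\ge\rho/2\ge1/k$, and the induction hypothesis gives

$$G_k=\mu^2G_{k-1}+\frac{\rho(1-\mu^k)^2}k\le\frac{\mu^2+\rho}k=\frac{1-\rho\mu}k\le\frac1{k+1}.$$

If $t<2$, put $c_j=\mu^{k-j}-\mu^k$ and $h=(1+t)\mu^k$. Summing a geometric series gives $\rho\sum_{j=1}^kc_j=1-h$, so $h\le1$. Since $c_j$ is convex in $j$ and $c_0=0$, we have $c_j/j\le(1-\mu^k)/k$. Also $4\mu(k+1)\rho\le(\mu+(k+1)\rho)^2=(1+t)^2$. Therefore

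$$(k+1)G_k\le h^2+(1-h)\Big(1+\frac1k\Big)(1-\mu^k).$$

It suffices to show that $(1+\frac1k)(1-\mu^k)\le1+h$, which is equivalent to $\mu^{-k}\le1+k(2+t)$. By convexity, $4^{-\rho}\le1-\rho$ on $[0,\frac12]$ and $2^t\le1+\frac32t$ on $[0,2]$. Since $k\ge2t$,

$$\mu^{-k}\le4^t\le\big(1+\tfrac32t\big)^2\le1+2t(2+t)\le1+k(2+t).\qquad\square$$
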